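# Event-Triggered Distributed Kalman Filtering on Connected Lossy Networks: The Cut-Set Stability Limit at an Arbitrarily Low Broadcast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered filter ECO-DKF has been analysed assuming that the delivered messages form a periodically jointly connected graph. We remove this assumption by changing the trigger, and we allow random link failures. The plant is linear and Gaussian, with positive definite noise covariances, and the links are independent of the noises. Suppose that $q_{\mathcal S}\rho_{\mathcal S}^2<1$ for every set of nodes $\mathcal S$, where $q_{\mathcal S}$ is the outage rate of the links entering $\mathcal S$ and $\rho_{\mathcal S}$ is the growth rate of the modes that $\mathcal S$ cannot observe. Then, for every threshold $\theta\ge2$, the mean square error is $O(\theta)$ and, if the network is connected, the average number of broadcasts per instant is $O(1/\ln\theta)$. An anonymous trigger achieves this for symmetric links. A second trigger, which uses node labels, the network size and a common clock, achieves it for arbitrary directed links. For stationary irreducible Markov links, no protocol has bounded mean square error when the condition fails. The order $1/\ln\theta$ is optimal whenever some node cannot observe an exponentially unstable mode by itself.

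## I. Introduction

A sensor network that runs a Kalman filter [1] without a fusion centre has two tasks. It must keep the error of every node bounded, and it should keep the nodes silent most of the time. Packet losses put these tasks in conflict, because a silent node wastes the instants at which its links work.

On the side of stability, the usual Distributed Kalman Filter (DKF) for unknown correlations fuses estimates by Covariance Intersection (CI) [3]. Its error is bounded under strong connectivity and collective observability [4]. Later work covers adaptive weights [5] and deterministic switching graphs with weights bounded away from zero [6]. For random links, sufficient conditions are known for consensus filters [7], [8] and for distributed observers [9]. Random losses also impose a critical loss probability [10]. Exact conditions are known for one source and one destination in an erasure network, where the worst cut decides [11], and for two sensors linked to a controller [12]. The schemes that attain these exact conditions transmit at every instant.

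On the side of communication, the Event-Triggered (ET) DKFs of [13]–[15] have stability guarantees on fixed graphs with reliable links. Triggering on the error variance was studied in [16]. The closest result with losses is [17]. There, a remote estimator schedules sensors over one hop through a feedback channel. With one sensor, a threshold policy is optimal under the same loss condition that permanent transmission needs. We know of no counterpart for a peer-to-peer network in which every node estimates the state, observability is only collective, and requests travel over the same unreliable links as the data.

Our main result, Theorem 3, is such a counterpart. We keep the filter equations of ECO-DKF, due to Sebastián, Montijano and Sagüés [2], and replace its trigger. Under the cut condition in the abstract, the filter is mean-square bounded and exponentially stable. On connected networks its broadcast rate is $O(1/\ln\theta)$. Our anonymous trigger achieves this for symmetric links, and our labelled trigger for all directed links. Three converses complete the result:

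- For stationary irreducible Markov links, the cut condition is necessary for every protocol, boundary case included.
- If some node cannot observe an exponentially unstable mode by itself, no protocol has a rate of smaller order for the same error.
- If the links are i.i.d. and such a node can be cut off, schedules fixed in advance cannot reach arbitrarily low rates with bounded error.

This work strengthens Theorems 1 and 3 of [2]. They state asymptotic stability under network-observability and, in the ET case, Periodic Joint Connectivity (PJC) of the delivered messages, with dropouts neglected. We need only detectability, we obtain exponential decay and moment bounds, and we bound the communication rate. Our hypotheses concern the physical links and not the output of the trigger. The distinction matters, since Section VII shows that the trigger of [2] can isolate a node forever on a lossless network. Our proofs do not use those of [2]. Optimality here refers to the stability region and the order of the rate, and not to the error at each instant.

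## II. Problem formulation

The plant and the sensors $i\in V=\{1,\dots,N\}$ obey

$$x(k+1)=Ax(k)+w(k),\qquad z_i(k)=H_ix(k)+v_i(k),\tag{1}$$

with $x(k)\in\mathbb R^n$. The noises are white, zero-mean, Gaussian and mutually independent, with covariances $Q\succ0$ and $R_i\succ0$. We write $\mu=\lambda_{\min}(Q)$. The matrix $A$ may be singular, and $H_i$ may be zero.

Node $i$ holds an estimate $\hat x_i(k)$, with error $\eta_i(k)=\hat x_i(k)-x(k)$. The initial errors are jointly Gaussian and zero-mean, with $\operatorname{Cov}\eta_i(0)\preceq\hat P_i(0)$ and unknown cross-covariances.

**Definition 1.** For a non-empty $\mathcal S\subseteq V$, let $O_{\mathcal S}$ stack the matrices $H_jA^l$ for $j\in\mathcal S$ and $0\le l<n$. Let $\rho_{\mathcal S}$ be the spectral radius of $A$ on the invariant subspace $\ker O_{\mathcal S}$, with $\rho_{\mathcal S}=0$ if this subspace is trivial. The system is *network-detectable* if $\rho_V<1$.

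Note that $\mathcal S\subseteq\mathcal S'$ implies $\rho_{\mathcal S}\ge\rho_{\mathcal S'}$.

Let $E(k)$ be the random set of directed links that work at instant $k$. The link process, the noises and the initial data are independent of one another. Let $\mathcal F_k$ be the $\sigma$-field generated by $E(1),\dots,E(k-1)$. We set $g_j(k)=1$ if node $j$ broadcasts at $k$, and $g_j(k)=0$ otherwise. Node $i$ then has the data of

$$\mathcal J_i(k)=\{i\}\cup\{j:\ g_j(k)=1,\ (j\to i)\in E(k)\}.$$

We say that $j$ *reaches* $i$ during $[k,k')$ if there are nodes $j=i_k,\dots,i_{k'}=i$ with $i_l\in\mathcal J_{i_{l+1}}(l)$ for $k\le l<k'$.

**Definition 2.** The *outage rate* $q(\mathcal K)\in[0,1]$ of a set of links $\mathcal K$ is the infimum of the numbers $q>0$ for which some constant $C$ satisfies

$$\mathbb P\big(E(l)\cap\mathcal K=\emptyset\text{ for }k\le l<k+t\ \big|\ \mathcal F_k\big)\le Cq^t\quad\text{a.s., for all }k,t\ge1.\tag{2}$$

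For links that are i.i.d. in time, $q(\mathcal K)$ is the probability that all links of $\mathcal K$ fail at a given instant.

**Definition 3.** For disjoint sets $\mathcal S\neq\emptyset$ and $\mathcal I$, put $\mathcal O=V\setminus(\mathcal S\cup\mathcal I)$. Let $\mathcal K(\mathcal S,\mathcal I)$ consist of the links from $\mathcal I$ to $\mathcal S$ and those from $\mathcal S\cup\mathcal I$ to $\mathcal O$. The *one-way* and *round-trip* outage rates of $\mathcal S$ are

$$q_{\mathcal S}=q\big(\mathcal K(\mathcal S,V\setminus\mathcal S)\big),\qquad r_{\mathcal S}=\max_{\mathcal I}\,q\big(\mathcal K(\mathcal S,\mathcal I)\big).\tag{3}$$

The network is *connected* if $q_{\mathcal S}<1$ for every non-empty $\mathcal S\ne V$.

We have $q_V=r_V=1$. Since $\mathcal K(\mathcal S,\mathcal I)$ contains every link entering $\mathcal O$,

$$q_{\mathcal S}\le r_{\mathcal S}\le\max_{\emptyset\ne\mathcal S'\ne V}q_{\mathcal S'}\qquad(\mathcal S\ne V).\tag{4}$$

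**Remark 1.** We call the links *symmetric* in two cases. In the first, every $E(k)$ is undirected. In the second, links fail independently across links and time, with constant probabilities that agree in the two directions. In both cases the links from $\mathcal S$ to $\mathcal O$ can be exchanged for those from $\mathcal O$ to $\mathcal S$, which gives $r_{\mathcal S}=q_{\mathcal S}$.

The links are *Markov* if $E(k)$ is a function of the state of a stationary irreducible finite Markov chain. This includes i.i.d. links with any correlation across links.

**Definition 4.** The Number of Broadcasts [2] is $\mathrm{NoB}(k)=\sum_ig_i(k)$. Its average is $\overline{\mathrm{NoB}}=\limsup_{K\to\infty}K^{-1}\sum_{k=1}^K\mathbb E\,\mathrm{NoB}(k)$.

Our lower bounds apply to every *protocol*. In a protocol, the triggers, messages and estimates of a node are arbitrary measurable functions of its initial data, its measurements and the messages it has received so far. They may also use the link states and independent random seeds. Memory and message size are unlimited.

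**Problem 1.** Find a consistent DKF, with at most one broadcast per node and instant and no knowledge of the link statistics, that is stable whenever some protocol is, and whose $\overline{\mathrm{NoB}}$ has the smallest possible order as the tolerated error grows.

## III. Algorithm

The filter equations are those of [2]. Node $i$ predicts

$$\bar x_i(k)=A\hat x_i(k-1),\qquad\bar P_i(k)=A\hat P_i(k-1)A^\top+Q,\tag{5}$$

and sets $\bar S_i=\bar P_i^{-1}$ and $p_i=\operatorname{Tr}\bar P_i$. After listening, it chooses weights $\lambda_{ij}\ge0$, $j\in\mathcal J_i$, that sum to one, and forms

$$S_i^*=\sum_{j\in\mathcal J_i}\lambda_{ij}\bar S_j,\qquad P_i^*=(S_i^*)^{-1}.\tag{6}$$

In [2] the weights minimise $\operatorname{Tr}P_i^*$. We allow any measurable function of the available covariances that passes, for a fixed $\kappa\ge1$, the local test

$$\operatorname{Tr}(P_i^*\bar S_jP_i^*)\le\kappa\operatorname{Tr}P_i^*\qquad\text{for all }j\in\mathcal J_i.\tag{7}$$

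The weights of [2] pass it with $\kappa=1$ (Proposition 1). The correction is

$$\hat P_i=\Big(S_i^*+\sum_{j\in\mathcal J_i}H_j^\top R_j^{-1}H_j\Big)^{-1},\qquad\hat x_i=\hat P_i\sum_{j\in\mathcal J_i}\big(\lambda_{ij}\bar S_j\bar x_j+H_j^\top R_j^{-1}z_j\big).\tag{8}$$

The new part is the trigger. Fix $\theta\ge2$ and put $\alpha=2+\kappa\|A\|^2$. Each node keeps an alarm bit $h_i$, the age $a_i$ of its alarm, and a counter $c_i$. All three start at zero, and $\mathcal J_i(0)=\{i\}$. The updates are

$$a_i(k)=h_i(k)\big(a_i(k-1)+1\big),\qquad c_i(k)=\max\Big\{a_i(k),\ \max_{j\in\mathcal J_i(k-1)}c_j(k-1)-1\Big\}.\tag{9}$$

Node $i$ broadcasts if and only if $c_i(k)\ge1$. The alarm bit follows one of two rules.

**Rule A (anonymous).**

$$h_i(k)=\begin{cases}1,&p_i(k)>\theta,\\0,&p_i(k)\le\sqrt\theta,\\h_i(k-1),&\text{otherwise.}\end{cases}\tag{10}$$

**Rule B (labelled).** Each node knows its label, $N$ and $k$. Time is divided into epochs of length $\tau=\lceil\ln\theta/(2\ln\alpha)\rceil$, starting at $k=1$. Let $b_i^-(k)=0$ at the first instant of an epoch, and $b_i^-(k)=\max_{j\in\mathcal J_i(k-1)}b_j(k-1)$ at the other instants. Set

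$$b_i(k)=\begin{cases}i,&b_i^-(k)=i-1\text{ and }p_i(k)\le\sqrt\theta,\\b_i^-(k),&\text{otherwise,}\end{cases}\qquad h_i(k)=1\iff b_i(k)<N.\tag{11}$$

**Algorithm 1** (node $i$, instant $k$).

1. Predict by (5) and measure $z_i(k)$.
2. Update $h_i$ by Rule A or B. Update $a_i$ and $c_i$ by (9).
3. If $c_i\ge1$, broadcast $H_i^\top R_i^{-1}H_i$, $H_i^\top R_i^{-1}z_i$, $\bar S_i$, $\bar S_i\bar x_i$, $c_i$ and, under Rule B, $b_i$.
4. Receive, and fuse by (6) with weights that pass (7).
5. Correct by (8).

A message is that of [2] plus one or two integers.

Below, $C$ denotes positive constants that may change from line to line. They may depend on the model, the link law, $\kappa$, the initial covariances and the moment order. They never depend on $k$, and they depend on other parameters only when this is indicated.

## IV. Certifiable Covariance Bounding

In this section and the next, the trigger is any rule for which $g_j(k)$ is $\mathcal F_k$-measurable, as it is in Algorithm 1. Then $\bar P_i(k)$ is also $\mathcal F_k$-measurable.

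For $\kappa=1$, test (7) is the optimality condition for A-optimal experimental designs [18]. We first collect its consequences.

**Proposition 1.** Let $f(\nu)=\operatorname{Tr}\big[(\sum_j\nu_j\bar S_j)^{-1}\big]$ on the simplex over $\mathcal J_i$. Every minimiser of $f$ passes (7) with $\kappa=1$, and weights that are all at least $1/\kappa$ pass (7). If (7) holds, then $\operatorname{Tr}P_i^*\le\kappa\min f$, and

$$(u^\top P_i^*u)^2\le\kappa\|u\|^2\,(\operatorname{Tr}P_i^*)\;u^\top\bar P_ju\qquad\text{for all }u\in\mathbb R^n,\ j\in\mathcal J_i.\tag{12}$$

*Proof.* The derivative of $f$ towards the $j$-th vertex is $\operatorname{Tr}P_i^*-\operatorname{Tr}(P_i^*\bar S_jP_i^*)$, which is non-negative at a minimiser. If $\lambda_{ij}\ge1/\kappa$, then $\bar S_j\preceq\kappa S_i^*$, which gives (7).

Assume (7) and put $S_\nu=\sum_j\nu_j\bar S_j$. The Cauchy–Schwarz inequality gives

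$$(\operatorname{Tr}P_i^*)^2\le\operatorname{Tr}(S_\nu^{-1})\operatorname{Tr}(P_i^*S_\nu P_i^*)\le\kappa f(\nu)\operatorname{Tr}P_i^*.$$

It also gives $(u^\top P_i^*u)^2\le(u^\top P_i^*\bar S_jP_i^*u)(u^\top\bar P_ju)$. Bounding the first factor by (7) yields (12). ∎

Inequality (12) holds even when $\lambda_{ij}=0$, so we need no lower bound on the weights.

Put $M(k)=\max\{1,p_1(k),\dots,p_N(k)\}$. Proposition 1 and $\operatorname{Tr}Q\le p_i(k)$ give

$$\operatorname{Tr}\hat P_i(k)\le\operatorname{Tr}P_i^*(k)\le\kappa p_i(k),\qquad p_i(k+1)\le\alpha p_i(k).\tag{13}$$

Convexity of the matrix inverse gives $\hat P_i\preceq P_i^*\preceq\sum_j\lambda_{ij}\bar P_j$. By induction on $t\ge0$,

$$\bar P_i(k+t),\ \hat P_i(k+t)\ \preceq\ M(k)A^t(A^t)^\top+\sum_{l=0}^{t-1}A^lQ(A^l)^\top.\tag{14}$$

The next statement is the usual consistency of CI [3].

**Proposition 2.** Given the link process, $\eta_i(k)$ is zero-mean Gaussian with covariance at most $\hat P_i(k)$.

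*Proof.* Given the links, all gains are deterministic, so the errors are jointly Gaussian and zero-mean. By induction, $\bar\eta_j=\bar x_j-x$ has covariance at most $\bar P_j$. Put $\eta_i^*=P_i^*\sum_j\lambda_{ij}\bar S_j\bar\eta_j$. Convexity of the square gives

$$\operatorname{Var}(u^\top\eta_i^*)\le\sum_j\lambda_{ij}u^\top P_i^*\bar S_jP_i^*u=u^\top P_i^*u.$$

By (8), $\eta_i=\hat P_i(S_i^*\eta_i^*+\sum_jH_j^\top R_j^{-1}v_j)$. The current measurement noises are independent of $\eta_i^*$, so the covariance is at most $\hat P_i\hat P_i^{-1}\hat P_i$. ∎

The following lemma shows that, over a block of time, a large covariance is amplified only through the modes that the contributing nodes cannot observe.

**Lemma 1.** Let $L>n$ and $\emptyset\neq\mathcal D\subseteq V$. If every $j\in\mathcal D$ reaches $i$ during $[k+n,k+L)$, then

$$p_i(k+L)\le G_{\mathcal D}(L)\,M(k)+C_L\,M(k)^{1-2^{-L}}.\tag{15}$$

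Here $G_{\mathcal D}(L)=0$ if $\rho_{\mathcal D}<1$. Otherwise $G_{\mathcal D}(L)=CL^{2n}\rho_{\mathcal D}^{2L}$, with $C$ independent of $L$.

*Proof.* Write $M=M(k)$ and $\varepsilon=2^{-L}$. Split $\mathbb R^n=X_u\oplus X_s$ into the invariant subspaces of $A$ for the eigenvalues of modulus at least one and less than one. Let $\Pi$ project onto $X_u$ along $X_s$. Let $B$ be the inverse of $A$ on $X_u$ and zero on $X_s$, so that $AB=BA=\Pi$.

By (14), started at instant 1, the matrices $(I-\Pi)\bar P_j(I-\Pi)^\top$ and $(I-\Pi)\hat P_j(I-\Pi)^\top$ are bounded uniformly in time. We call this the stable-part bound.

*Transport of one measurement.* Fix $j\in\mathcal D$, a row $\phi^\top$ of $H_j$, and $0\le l<n$. By hypothesis there are nodes $i_0=\dots=i_n=j,\ i_{n+1},\dots,i_L=i$ with $i_m\in\mathcal J_{i_{m+1}}(k+m)$. For $l\le m\le L$, put

$$u_m^\top=\phi^\top A^lB^m\Pi,\qquad y_m=u_m^\top\bar P_{i_m}(k+m)u_m.$$

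Then $u_l^\top=\phi^\top\Pi$ and $u_{m+1}^\top A=u_m^\top$, so

$$y_{m+1}=u_m^\top\hat P_{i_{m+1}}(k+m)u_m+u_{m+1}^\top Qu_{m+1}.$$

From $\hat P_j^{-1}\succeq H_j^\top R_j^{-1}H_j$ we get $H_j\hat P_jH_j^\top\preceq R_j$. Since $u_l=\phi-(I-\Pi)^\top\phi$, the stable-part bound gives $y_{l+1}\le C_L$. For $m>l$, (12) and (13) give

$$y_{m+1}\le C_L(My_m)^{1/2}+C_L.$$

As $M\ge1$, induction yields $y_{l+1+t}\le C_LM^{1-2^{-t}}$. In particular, $y_L\le C_LM^{1-\varepsilon}$.

*Assembly.* Put $Z=B^L\bar P_i(k+L)(B^L)^\top$, whose range lies in $X_u$. We have $y_L=\phi^\top A^lZ(A^l)^\top\phi$. Summing over $j$, $\phi$ and $l$ gives

$$\operatorname{Tr}(O_{\mathcal D}ZO_{\mathcal D}^\top)\le C_LM^{1-\varepsilon}.$$

Let $\Gamma$ be the orthogonal projector onto $X_u\cap\ker O_{\mathcal D}$. For $u\in X_u$ we have $\|(I-\Gamma)u\|\le C\|O_{\mathcal D}u\|$. Hence

$$\operatorname{Tr}\big((I-\Gamma)Z(I-\Gamma)\big)\le C_LM^{1-\varepsilon}.$$

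Moreover, (14) gives $Z\preceq(\|\Pi\|^2M+C_L)I$.

Now $\Pi\bar P_i(k+L)\Pi^\top=A^LZ(A^L)^\top$. We split first by $\Pi$ and $I-\Pi$, and then by $\Gamma$ and $I-\Gamma$:

$$p_i(k+L)\le2\operatorname{Tr}\big(A^LZ(A^L)^\top\big)+C\le4\|\Pi\|^2\|A^L\Gamma\|_F^2\,M+C_LM^{1-\varepsilon}.$$

The range of $\Gamma$ is $A$-invariant, and the eigenvalues of $A$ on it have modulus in $[1,\rho_{\mathcal D}]$. So $\Gamma=0$ if $\rho_{\mathcal D}<1$. Otherwise the Jordan form gives $\|A^L\Gamma\|_F^2\le CL^{2n}\rho_{\mathcal D}^{2L}$. ∎

## V. Stability and Optimality

We prove stability for every trigger that answers a node whose covariance is large. Section VI verifies this property for Rules A and B.

Fix $i$, $k$ and $L>n$. We treat two cases together.

- In *case A*, put $\mathcal R_0=\{i\}$ and $\sigma_{\mathcal S}=r_{\mathcal S}$.
- In *case B*, put $\mathcal R_0=V$ and $\sigma_{\mathcal S}=q_{\mathcal S}$.

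The nodes that a request can have reached are given by

$$\mathcal R_{l+1}=\mathcal R_l\cup\{j:\ (j'\to j)\in E(k+l)\text{ for some }j'\in\mathcal R_l\}.\tag{16}$$

Let $\mathcal D_i(k,L)$ be the set of nodes $j$ with a sequence $j=i_n,\dots,i_L=i$ such that, for each $n\le l<L$, either $i_{l+1}=i_l$, or $i_l\in\mathcal R_l$ and $(i_l\to i_{l+1})\in E(k+l)$. This set contains $i$ and depends only on the links.

**Definition 5.** A trigger is *responsive*, in case A or B, if for all $i$, $L>n$ and $k\ge L$ at least one of the following holds:

1. $p_i(k+L)\le\alpha^{2L}\theta$;
2. every $j\in\mathcal D_i(k,L)$ reaches $i$ during $[k+n,k+L)$.

**Lemma 2.** Let $i\in\mathcal D\subseteq V$, $0<\delta\le1$ and $\bar\sigma_{\mathcal D}=\max_{\emptyset\ne\mathcal S\subseteq\mathcal D}\sigma_{\mathcal S}$. Then

$$\mathbb P\big(\mathcal D_i(k,L)=\mathcal D\mid\mathcal F_k\big)\le C_\delta(L+2)^{2N}(\bar\sigma_{\mathcal D}+\delta)^L.$$

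*Proof.* We follow the data that originate outside $\mathcal D$. Put $\mathcal B_n=V\setminus\mathcal D$ and

$$\mathcal B_{l+1}=\mathcal B_l\cup\{j:\ (j'\to j)\in E(k+l)\text{ for some }j'\in\mathcal B_l\cap\mathcal R_l\}.$$

On the event in question, $i\notin\mathcal B_L$. Thus $\mathcal S_l=\mathcal R_l\setminus\mathcal B_l$ satisfies $i\in\mathcal S_l\subseteq\mathcal D$ for $n\le l\le L$. Put $\mathcal I_l=\mathcal R_l\cap\mathcal B_l$.

Suppose that neither $\mathcal R_l$ nor $\mathcal B_l$ grows at step $l$. Then no working link leaves $\mathcal R_l$, and none goes from $\mathcal I_l$ to $\mathcal S_l$. So all links of $\mathcal K(\mathcal S_l,\mathcal I_l)$ fail at instant $k+l$. This set has outage rate at most $\bar\sigma_{\mathcal D}$. In case A this follows from the definition of $r_{\mathcal S}$, and in case B from $\mathcal I_l=V\setminus\mathcal S_l$.

The sequence $(\mathcal R_l,\mathcal B_l)_{l=n}^L$ is determined by the times at which the nodes enter the two sets. It therefore has at most $(L+2)^{2N}$ possible values. Fix one that is compatible with the event.

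Growth occurs at no more than $2N$ steps. The other steps form at most $2N+1$ deterministic intervals, of total length between $L-n-2N$ and $L$. A fixed set of links fails throughout each interval. By (2) and successive conditioning, this has conditional probability at most $C_\delta^{2N+1}\delta^{-n-2N}(\bar\sigma_{\mathcal D}+\delta)^L$. Summing over the possible sequences proves the claim. ∎

**Theorem 1.** Let the trigger be responsive, let $s>0$, and suppose that

$$\sigma_{\mathcal S}\,\rho_{\mathcal S}^{2s}<1\qquad\text{for every non-empty }\mathcal S\subseteq V.\tag{17}$$

(a) For all $i$ and $k\ge1$, $\mathbb E\,M(k)^s\le C\theta^s$ and $\mathbb E\|\eta_i(k)\|^{2s}\le C\theta^s$.

(b) There is $\gamma_\theta<1$ such that the noiseless error dynamics, started from any initial errors, satisfy

$$\mathbb E\|\eta_i(k)\|^{2s}\le C_\theta\gamma_\theta^k\max_j\|\eta_j(0)\|^{2s}.$$

In particular, they converge to zero exponentially, almost surely.

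*Proof.* (a) Since $\rho_{\mathcal S}\ge\rho_{\mathcal D}$ for $\mathcal S\subseteq\mathcal D$, condition (17) gives $\bar\sigma_{\mathcal D}\rho_{\mathcal D}^{2s}<1$ for all $\mathcal D$. Choose $\delta$ so that $(\bar\sigma_{\mathcal D}+\delta)\rho_{\mathcal D}^{2s}<1$ for all $\mathcal D$. By Lemma 2, we can fix $L$, independently of $\theta$ and $k$, such that

$$2^s\sum_i\mathbb E\big[G_{\mathcal D_i(k,L)}(L)^s\mid\mathcal F_k\big]\le\tfrac14.$$

For $k\ge L$, responsiveness and Lemma 1 give

$$M(k+L)^s\le(\alpha^{2L}\theta)^s+2^s\sum_i\Big(G_{\mathcal D_i(k,L)}(L)^sM(k)^s+C_L^sM(k)^{s(1-2^{-L})}\Big).$$

The terms of order $M(k)^{s(1-2^{-L})}$ add up to at most $\frac14M(k)^s+C$. We obtain a drift inequality of Foster–Lyapunov type,

$$\mathbb E[M(k+L)^s\mid\mathcal F_k]\le\tfrac12M(k)^s+d,\qquad d=C\theta^s.\tag{18}$$

By (13), $M(k)\le C$ for $k\le2L$. Iterating (18) gives the first bound. Proposition 2, (13) and the moments of a Gaussian vector give the second.

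(b) Put $W(k)=\max_j\bar\eta_j(k)^\top\bar S_j(k)\bar\eta_j(k)$. Expanding

$$\sum_j\lambda_{ij}(\bar\eta_j-\eta_i^*)^\top\bar S_j(\bar\eta_j-\eta_i^*)\ge0$$

gives $\eta_i^{*\top}S_i^*\eta_i^*\le W$. Without noise, $\eta_i=\hat P_iS_i^*\eta_i^*$. Since $\hat P_i\preceq P_i^*$, it follows that $\eta_i^\top\hat P_i^{-1}\eta_i\le W$. Hence $\|\eta_i(k)\|^2\le\kappa M(k)W(k)$.

Next,

$$A\hat P_i(k)A^\top=\bar P_i(k+1)-Q\preceq\Big(1-\frac{\mu}{\alpha M(k)}\Big)\bar P_i(k+1).$$

The scalar factor therefore bounds $\|\bar S_i(k+1)^{1/2}A\hat P_i(k)^{1/2}\|^2$, and

$$W(k+1)\le e^{-\mu/(\alpha M(k))}W(k).\tag{19}$$

Let $\zeta=\exp\big(-s\mu/(\alpha(4d)^{1/s})\big)<1$, and choose $\beta>0$ with $\zeta(1+d/\beta)<1$. Put $\Phi(k)=(M(k)^s+\beta)W(k)^s$. For $k\ge L$, (18) and (19) give

$$\mathbb E[\Phi(k+L)\mid\mathcal F_k]\le\begin{cases}\dfrac{3d+\beta}{4d+\beta}\,\Phi(k),&M(k)^s\ge4d,\\[2mm]\zeta(1+d/\beta)\,\Phi(k),&M(k)^s<4d.\end{cases}$$

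Both factors are less than one, so $\mathbb E\,\Phi(k)$ decays geometrically. Since $W(1)\le C\max_j\|\eta_j(0)\|^2$, the stated bound follows. Markov's inequality and the Borel–Cantelli lemma give the almost sure statement. ∎

We now show that the one-way condition cannot be weakened. The argument adapts the cut-set reasoning of [11], [12].

**Lemma 3.** Consider any protocol. Let $i\in\mathcal S$, $\rho_{\mathcal S}\ge1$ and $1\le t\le k$, and put $\omega_t^2=(\mu/n)\sum_{l=0}^{t-1}\rho_{\mathcal S}^{2l}$. Let $\mathcal G$ be the event that no message from outside $\mathcal S$ is delivered to $\mathcal S$ at the instants $k-t+1,\dots,k$. Then there is an event $\mathcal A$, of conditional probability at least $3/4$ given the links and seeds, such that $\|\eta_i(k)\|\ge\omega_t/4$ on $\mathcal A\cap\mathcal G$.

*Proof.* Let $\Gamma$ be the orthogonal projector onto $\ker O_{\mathcal S}$. For $k-t\le l<k$, realise $w(l)$ as $w'(l)+w''(l)$, with independent Gaussian terms of covariances $Q-\mu\Gamma$ and $\mu\Gamma$.

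The terms $w''$ affect no measurement up to instant $k-t$, and no measurement of $\mathcal S$ at any instant. Their contribution to $x(k)$ is $\xi=\sum_{l<t}A^lw''(k-1-l)$. Its covariance has trace $\mu\sum_{l<t}\|A^l\Gamma\|_F^2\ge n\omega_t^2$. So some unit vector $u$ has $\operatorname{Var}(u^\top\xi)\ge\omega_t^2$.

Let $\hat x^\circ$ be the estimate that node $i$ would produce if all deliveries from outside $\mathcal S$ were suppressed during the window. It equals $\hat x_i(k)$ on $\mathcal G$, and it does not depend on $w''$. Put

$$\mathcal A=\{|u^\top(\hat x^\circ-x(k))|\ge\omega_t/4\}.$$

Condition on everything except $w''$. The variable inside the modulus is then Gaussian, with variance at least $\omega_t^2$. Hence $\mathcal A$ fails with probability at most $1/(2\sqrt{2\pi})<1/4$. ∎

**Theorem 2.** Let the links be Markov, let $s>0$, and suppose that $q_{\mathcal S}\rho_{\mathcal S}^{2s}\ge1$ for some $\mathcal S$. Then, under every protocol, $\mathbb E\|\eta_i(k)\|^{2s}\to\infty$ for all $i\in\mathcal S$.

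*Proof.* Let $T$ be the transition matrix restricted to the states in which no working link enters $\mathcal S$. The conditional probability of $t$ consecutive such states is at most $\|T^{t-1}\|_\infty$. So $q_{\mathcal S}$ is at most the spectral radius of $T$. The stationary probability of the same event is at least $\pi_0\|T^{t-1}\|_\infty\ge\pi_0q_{\mathcal S}^t$, where $\pi_0>0$ is the least stationary probability of a state.

Let $\ell_k\le k$ be the number of consecutive instants, ending at $k$, at which no working link enters $\mathcal S$. Apply Lemma 3 on each event $\{\ell_k=t\}$. With $\omega_0=0$, this gives

$$C\,\mathbb E\|\eta_i(k)\|^{2s}\ge\mathbb E\,\omega_{\ell_k}^{2s}\ge\pi_0\sum_{t=1}^k(\omega_t^{2s}-\omega_{t-1}^{2s})\,q_{\mathcal S}^t.$$

If $\rho_{\mathcal S}=1$, then $q_{\mathcal S}=1$, and the sum equals $\omega_k^{2s}\to\infty$. If $\rho_{\mathcal S}>1$, then

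$$\omega_t^{2s}-\omega_{t-1}^{2s}\ge(1-\rho_{\mathcal S}^{-2s})\,\omega_t^{2s}\ge\rho_{\mathcal S}^{2st}/C,$$

so the terms of the sum are bounded away from zero. ∎

## VI. Event-triggered scheme

### A. Description of the ET scheme

An alarm is a request for data. The longer it lasts, the further it is relayed, much as in the expanding ring search of ad hoc routing [19]. By (13), a node with a very large covariance has been in alarm for a long time. Its request then keeps every node that hears it broadcasting for a whole block.

Under Rule A a request must arrive before it is answered, which explains the round-trip rate $r_{\mathcal S}$. Under Rule B a node may fall silent only after every node has reported a small covariance in the current epoch. Lost reports therefore prolong the broadcasts, and only $q_{\mathcal S}$ matters.

**Lemma 4.** Algorithm 1 has the following properties.

(a) Suppose that $c_i(k)\ge L$, and define $\mathcal R_l$ by (16) with $\mathcal R_0=\{i\}$. Then every node of $\mathcal R_l$ broadcasts at $k+l$, for $0\le l<L$.

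(b) $\sum_{k\le K}\mathrm{NoB}(k)\le2N\sum_i\sum_{k\le K}h_i(k)$ for every $K$.

(c) Rule A is responsive in case A, and Rule B is responsive in case B.

*Proof.* (a) Induction on $l$ in (9) gives $c_j(k+l)\ge L-l$ for $j\in\mathcal R_l$.

(b) Call a maximal run of instants with $h_i=1$ an *episode* of node $i$. If $c_j(k)\ge1$, unwinding (9) gives a node $i$ and an instant $k'\le k$ with $a_i(k')\ge k-k'+1$. Suppose that the corresponding episode starts at $k_0$ and has $\ell$ instants in $[1,K]$. For $k\le K$ we then have $k_0\le k\le k_0+2\ell-2$. So each episode accounts for at most $2\ell$ instants with broadcasts, and each such instant has at most $N$ broadcasts.

(c) Consider Rule A. If $a_i(k)\ge L$, part (a) gives alternative 2 of Definition 5. Otherwise $h_i(k-l)=0$ for some $0\le l<L$. Then $p_i(k-l)\le\theta$, and (13) gives alternative 1.

Consider Rule B. If all nodes broadcast throughout $[k,k+L)$, alternative 2 holds. Otherwise $b_j(k')=N$ for some node $j$ and some $k'\in[k,k+L)$. By induction in (11), $b_j(k')=m$ implies that each of the nodes $1,\dots,m$ had predicted trace at most $\sqrt\theta$ at some instant of that epoch, no later than $k'$. Hence $p_i(k+L)\le\alpha^{L+\tau-1}\sqrt\theta\le\alpha^L\theta$. ∎

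### B. Theoretical analysis

**Theorem 3 (main result).** Let $s>0$ and suppose that

$$q_{\mathcal S}\,\rho_{\mathcal S}^{2s}<1\qquad\text{for every non-empty }\mathcal S\subseteq V.\tag{20}$$

Run Algorithm 1 with Rule B on arbitrary links, or with Rule A on symmetric links. Then, for every $\theta\ge2$:

(a) the filter is consistent, and $\sup_{i,k}\mathbb E\|\eta_i(k)\|^{2s}\le C\theta^s$;

(b) the noiseless errors decay exponentially, in the $2s$-th moment and almost surely;

(c) if the network is connected, then $\overline{\mathrm{NoB}}\le C/\ln\theta$.

The constant $C$ does not depend on $\theta$. The same conclusions hold for Rule A on arbitrary links if (20) holds with $r_{\mathcal S}$ in place of $q_{\mathcal S}$.

*Proof.* Parts (a) and (b) follow from Remark 1, Proposition 2, Lemma 4(c) and Theorem 1. For (c), we may assume that $\theta$ exceeds a constant, because $\mathrm{NoB}\le N$. We show that episodes are short and rare.

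*Step 1: flooding windows.* Say that a time window *floods* if every node would reach every other during it, were all nodes broadcasting. This is a property of the links alone.

By connectedness and (2), there is $t_0$ with the following property. With conditional probability at least $1-1/(2N)$, a working link enters every non-empty proper subset of $V$ within the next $t_0$ instants. If this happens $N$ times in succession, the set reached from any node grows each time until it equals $V$. So a window of length $t_1=Nt_0$ floods with conditional probability at least $1/2$.

Put $L_1=n+t_1$, and choose $m$ with $2(1-2^{-L_1})^m\le1/4$. Let $\Lambda=(N+1)t_1+mL_1$. Divide $[k,k+\Lambda)$ into one window of length $t_1$, then $m$ blocks of length $L_1$, and then $N$ windows of length $t_1$.

Let $\mathcal W_k$ be the event that these $N+1$ windows flood, and that the last $t_1$ instants of each block flood as well. Then

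$$\mathbb P(\mathcal W_k\mid\mathcal F_k)\ge\pi_1:=2^{-(N+m+1)}.$$

Neither $\Lambda$ nor $\pi_1$ depends on $\theta$.

*Step 2: an old alarm ends with probability at least $\pi_1$.* Fix $i$. Call $k$ *regular* if $a_i(k)\ge\Lambda$, $M(k)\le\theta^2$ and, under Rule B, no epoch starts in $(k,k+\Lambda]$. This property is $\mathcal F_k$-measurable. We claim that $h_i(k+\Lambda)=0$ if $k$ is regular and $\mathcal W_k$ occurs.

By Lemma 4(a) and the first flooding window, all nodes broadcast throughout $[k+t_1,k+\Lambda)$. Condition (20) for $\mathcal S=V$ gives $\rho_V<1$. So Lemma 1, with $\mathcal D=V$, shows that each block takes $M$ to at most $CM^{1-2^{-L_1}}$.

The blocks start from $M\le\alpha^{t_1}\theta^2$, and therefore end with $M\le C\theta^{1/4}$. Put $k'=k+\Lambda-Nt_1$. By (13), for large $\theta$ we have $M\le\sqrt\theta$ on all of $[k',k+\Lambda]$. This proves the claim for Rule A.

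For Rule B it gives $b_1(k')\ge1$. Each of the last $N$ windows carries the current largest value of $b$ to all nodes. By induction, $b_j(k'+(j-1)t_1)\ge j$ for $j=1,\dots,N$. After the last window every node has $b=N$, which proves the claim.

*Step 3: counting.* Successive episodes of node $i$ start at least $\ln\theta/(2\ln\alpha)$ instants apart. Under Rule A this follows from (13), because $p_i$ must climb from at most $\sqrt\theta$ to above $\theta$. Under Rule B, episodes start only when epochs do. So at most

$$e_K=1+\frac{2K\ln\alpha}{\ln\theta}$$

episodes start in $[1,K]$. Under Rule B, this also bounds the number of epochs that start there.

Every $k\le K$ with $h_i(k)=1$ belongs to one of four classes.

1. The age satisfies $a_i(k)<\Lambda$. There are at most $\Lambda e_K$ such instants.
2. Under Rule B, an epoch starts in $(k,k+\Lambda]$. There are at most $\Lambda(e_K+\Lambda)$ such instants.
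3. $M(k)>\theta^2$. By Theorem 1(a) and Markov's inequality, the expected number of such instants is at most $CK\theta^{-s}$.
4. The instant is regular. Each episode contains at most $\Lambda$ instants $k$ with $h_i(k+\Lambda)=0$. By Step 2, the expected number of regular instants is at most $\Lambda e_K/\pi_1$.

Adding the four bounds and using $\theta^{-s}\le C/\ln\theta$, we get

$$\sum_{k\le K}\mathbb E\,h_i(k)\le C+\frac{CK}{\ln\theta}.$$

Lemma 4(b) now gives (c). ∎

**Corollary 1.** Let the network be connected and the system network-detectable. Under either rule and for every $\theta\ge2$, the noiseless errors vanish exponentially almost surely, and $\overline{\mathrm{NoB}}\le C/\ln\theta$. Suppose in addition that the links satisfy PJC: they are deterministic, and their union over every window of some fixed length is strongly connected. Then the mean square error is at most $C\theta$.

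*Proof.* By (4), $q_{\mathcal S}\le r_{\mathcal S}<1$ for $\mathcal S\ne V$. So the hypothesis of Theorem 3 holds for small $s>0$. Under PJC these rates are zero, and it holds for $s=1$. ∎

Permanent broadcasting is responsive in case B. Theorem 1 therefore also covers any prescribed PJC sequence of deliveries, which is the setting of [2, Theorem 3].

It remains to bound the communication rate from below.

**Theorem 4.** (a) Let $\rho=\rho_{\{i\}}>1$ for some node $i$, and let $D\ge1$. For any link process, every protocol with $\sup_k\mathbb E\|\eta_i(k)\|^2\le D$ has

$$\overline{\mathrm{NoB}}\ge\frac{\ln\rho}{\ln D+C}.$$

(b) Let the links be i.i.d. in time, and let $\rho_{\mathcal S}>1$ and $0<q_{\mathcal S}<1$ for some $\mathcal S$. Suppose that a protocol has bounded mean square error, and that its broadcast times are deterministic or depend only on the seeds. Then

$$\overline{\mathrm{NoB}}\ge\frac{2\ln\rho_{\mathcal S}}{\ln(1/q_{\mathcal S})}.$$

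*Proof.* (a) Apply Lemma 3 with $\mathcal S=\{i\}$ and the least $t$ such that $\omega_t^2>64D$. Since $\omega_t^2\ge(\mu/n)\rho^{2(t-1)}$, we have $2t\le(\ln D+C)/\ln\rho$.

If $\mathbb P(\mathcal G)\ge1/2$, then $\mathbb P(\mathcal A\cap\mathcal G)\ge1/4$. The mean square error would then be at least $\omega_t^2/64>D$. Hence every window of $t$ instants contains a broadcast with probability above $1/2$, and $\overline{\mathrm{NoB}}\ge1/(2t)$.

(b) Let $D$ bound the mean square error. In a window of length $t$, let $\ell$ count the instants at which some node broadcasts. Consider the event that all links entering $\mathcal S$ fail at each of these instants. It is determined by the links and seeds, it implies $\mathcal G$, and its probability is $\mathbb E\,q_{\mathcal S}^\ell\ge q_{\mathcal S}^{\mathbb E\ell}$.

Lemma 3 gives $D\ge\frac3{64}q_{\mathcal S}^{\mathbb E\ell}\omega_t^2$. Therefore

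$$\mathbb E\,\ell\ge\frac{2t\ln\rho_{\mathcal S}-C_D}{\ln(1/q_{\mathcal S})}.$$

Sum over consecutive windows and let $t\to\infty$. ∎

Theorems 2, 3 and 4(a), with $s=1$ and $\theta=D/C$, answer Problem 1 as follows.

**Corollary 2.** Consider a connected network with Markov links, in which $\rho_{\{i\}}>1$ for some node $i$. Some protocol has bounded mean square error at all nodes if and only if $\max_{\mathcal S}q_{\mathcal S}\rho_{\mathcal S}^2<1$. In that case, the infimum of $\overline{\mathrm{NoB}}$ over protocols with mean square error at most $D$ is $\Theta(1/\ln D)$ as $D\to\infty$. Algorithm 1 attains this order with Rule B, and also with Rule A if the links are symmetric.

## VII. Illustrative results

All the examples are analytical.

### A. The weight-based trigger on a lossless path

In [2], a node that heard a neighbour broadcasts at the next instant only if its own weight was maximal. A node that heard nobody broadcasts with some prescribed probability. This rule need not produce PJC.

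Take the undirected path $1-2-3-4$ with perfect links. Let $n=1$, $A=Q=R_i=H_1=1$ and $H_2=H_3=H_4=0$. The initial variances are equal, and all nodes broadcast at $k=1$. The optimal weights are supported on the smallest predicted variances, and we split ties evenly. All nodes then broadcast at $k=2$ as well.

We claim that, for all $k\ge2$, nodes 1 and 2 broadcast and

$$\bar P_1(k)=\bar P_2(k)<\min\{\bar P_3(k),\bar P_4(k)\}.$$

This holds at $k=2$, because only nodes 1 and 2 have used $z_1(1)$. Suppose that it holds at $k$. Nodes 1 and 2 each give themselves the maximal weight $1/2$, so they broadcast again. Both use $z_1(k)$, so their corrected variances are equal and below $\bar P_2(k)$. Nodes 3 and 4 receive no informative measurement, so their corrected variances are at least $\bar P_2(k)$. The claim follows.

Node 3 thus always hears node 2, and gives itself weight zero from $k=2$ on. It is silent from $k=3$ on, whatever the prescribed probability. Node 4 never hears from anyone again, and its error variance grows linearly. Under Rule A or B, Corollary 1 bounds the error of all four nodes.

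### B. Rules A and B on lossy links

Take a ring of $N\ge3$ nodes, a scalar plant with $A>1$, and a single informative sensor. Each undirected link fails independently at each instant, with probability $f\in(0,1)$.

Sets that contain the sensor have $\rho_{\mathcal S}=0$. The others have $\rho_{\mathcal S}=A$ and $q_{\mathcal S}\le f^2$, with equality for arcs. So Rule A has bounded mean square error exactly when $fA<1$, and no protocol has a larger stability region.

By Theorem 4(b), a schedule fixed in advance needs $\overline{\mathrm{NoB}}\ge\ln A/\ln(1/f)$. For $A=2$ and $f=0.45$, this exceeds $0.86$ broadcasts per instant, however large the tolerated error. The rate of Rule A tends to zero as $\theta$ grows.

For an asymmetric case, take the same plant and two nodes, with the sensor at node 1. The links $1\to2$ and $2\to1$ fail independently, with probabilities $f<f'<1$. Then $q_{\{2\}}=f$ and $r_{\{2\}}=f'$. Theorem 3 guarantees bounded mean square error for Rule A when $f'A^2<1$, and for Rule B on the whole feasible region $fA^2<1$.

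## VIII. Conclusions

With a new trigger, the filter equations of ECO-DKF attain the cut-set stability limit of connected networks with Markov links, while broadcasting at an arbitrarily low average rate. When some node cannot observe an exponentially unstable mode by itself, that rate has the optimal order in the tolerated error. The delivered messages need not satisfy any connectivity assumption, and the fusion weights need only pass a local test.

Two questions remain open. Our constants depend on the plant and the network and are not optimised, so the sharp constant in the $1/\ln D$ law is not determined. We also do not know whether an anonymous trigger can attain the one-way condition on all asymmetric networks.
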